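# Boolean SOS proofs can need $2^{\Omega(n)}$ bits in every degree, even approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an inequality has a degree-2 Sum-of-Squares (SOS) proof from $O(n)$ quadratic equations in $n$ Boolean variables. We would like to write down some SOS proof of it, of any degree, and we will accept a constant additive error. Brute force does this with $2^{O(n)}$ bits. The best known lower bound, due to Hakoniemi, is $2^{\Omega(\sqrt n)}$.

This note shows that brute force is optimal up to the constant in the exponent, when proofs are listed term by term with coefficients in binary. The example has integer coefficients of magnitude at most 4, and its proofs need doubly exponential coefficients up to degree $\Omega(n)$. The main step packs $\Omega(n)$ knapsack equations, jointly hard for degree $\Omega(n)$, into the same $n$ bits. We also show that when Booleanness is the only constraint, an *exact rational* proof can need $2^{\Omega(n)}$ terms even though a real proof of degree 4 exists.

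**Keywords:** Sum-of-Squares, bit complexity, proof complexity

## 1 Introduction

Say you want to convince someone that $p(x)\ge\theta$ for all $x\in\{\pm1\}^n$ satisfying some equations $q_j(x)=0$. An SOS proof of this is an identity

$$p-\theta=\sum_k c_k\,g_k^2+\sum_j h_j\,q_j \mod \{x_i^2=1\ \forall i\},\tag{1}$$

with positive constants $c_k$ and polynomials $g_k,h_j$. For an inequality constraint $q_j\ge0$, the multiplier $h_j$ must itself be given as a sum of squares. The degree of the proof is the largest degree of any $g_k^2$ or $h_jq_j$.

Proofs of a fixed degree are the solutions of a polynomial-size semidefinite program. O'Donnell [1] pointed out that they may nevertheless be too long to write down. He gave a quadratic system in $2n$ bounded real variables whose degree-2 proofs need about $2^n$ bits, even approximately. He also explained why this cannot happen if Booleanness is the only constraint and a tiny additive error is allowed, and he asked about general Boolean systems.

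**Writing a proof down.** Call a product of factors of the forms $x_i$, $\frac{1+x_i}2$, $\frac{1-x_i}2$ a *term*. This covers ordinary monomials, and also monomials in 0/1 variables and their negations. A proof is written by listing each $g_k$ and $h_j$ as a linear combination of terms. A PSD matrix indexed by terms may replace the $g_k$'s, since it factors into squares over the same terms. For bit complexity, coefficients are fractions written in binary. The lower bounds charge nothing for the multipliers of $x_i^2-1$. We write $\|h\|$ for the sum of the absolute values of the coefficients of $h$.

**Question.** Suppose $p\ge\theta$ has a degree-2 proof from $O(n)$ quadratic constraints with small integer coefficients in $n$ Boolean variables. How long can the shortest approximate proof be, if any degree is allowed?

Raghavendra and Weitz [2] showed that doubly exponential coefficients can be needed up to degree $\Omega(\sqrt n)$. Hakoniemi [3], working with 0/1 variables and the size–degree trade-off of [4], obtained a bound of $2^{\Omega(\sqrt n)}$ bits in every degree. The later work I know of gives sufficient conditions for short proofs [14, 15, 16].

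The square root is built into these examples. They take a chain of $m$ repeated squarings and replace each real variable by a sum over its own block of $n/m$ bits. Grigoriev's knapsack bound [5] keeps low-degree SOS from noticing that these sums are integers. A prover can either follow the chain, using about $2^m$ bits, or treat each block by brute force, using about $2^{O(n/m)}$ bits. One of the two costs only $2^{O(\sqrt n)}$.

In Section 2 I'll show that the answer to the Question is $2^{\Theta(n)}$. The new ingredient lets $\Omega(n)$ real variables share the same $n$ bits, which play the role of carries in a system of equations modulo 1. In Section 4 I'll show that for rational proofs, the additive error in O'Donnell's positive result is also essential. So dropping either of its two hypotheses takes the cost from polynomial to $2^{\Theta(n)}$.

## 2 A degree-2 proof, but no short proof

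Let $m$ be large. In Section 2.1 we will choose linear forms $Y_1(z),\dots,Y_m(z)$ in $32m$ variables, with coefficients in $\{0,\pm1\}$.

The example has $n=192m+1$ Boolean variables: a special variable $x_0$, and $32m$ *groups* of six. Let $\sigma(x)\in\mathbb R^{32m}$ list half the sum of each group, and abbreviate $y_i=2Y_i(\sigma(x))$. Each $y_i$ is then a linear form in $x$ with coefficients in $\{0,\pm1\}$. Besides Booleanness, the constraints are

$$4y_1=1+x_0,\qquad y_1^2=y_2,\quad\dots,\quad y_{m-1}^2=y_m,\qquad y_m^2=0.\tag{C}$$

Call them $q_0=0,\dots,q_m=0$, in this order. Their coefficients are integers of magnitude at most 4. They are satisfied by taking $x_0=-1$ and balancing every group. The squaring chain is the one used in [1, 2, 3], and goes back to Khachiyan and Ramana.

The inequality $-x_0\ge0$ has a degree-2 proof. Put $r_i=2^{2^i}y_i$ and $r_{m+1}=0$. Modulo constant multiples of the constraints, $r_1=1+x_0$ and $r_i^2=r_{i+1}$. Applying $1-r=\frac12(1-r)^2+\frac12(1-r^2)$ repeatedly gives

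$$-x_0=2^{-m}+\sum_{i=1}^m2^{-i}(1-r_i)^2 \mod \text{(C)}.\tag{2}$$

We will see that even $-x_0\ge-.99$ has no short proof. Note that $-x_0\ge-1$ is trivial.

### 2.1 Many knapsacks in the same bits

For even $D$, a *degree-$D$ pseudoexpectation* is a linear functional $L$ on the functions of degree at most $D$ on the cube, with $L(1)=1$ and $L(g^2)\ge0$ whenever $\deg g\le D/2$. We want one under which all the $Y_i$'s take prescribed fractional values at once.

**The forms.** Choose $8m$ independent, uniformly random 5-element subsets of $[m]$, called edges. Let $\alpha=1/12000$. For $1\le j\le\alpha m$, the probability that some $j$ edges lie within some $3j$ vertices is at most

$$\binom{8m}{j}\binom m{3j}\Big(\frac{3j}m\Big)^{5j}\le\Big(\frac{72\,\mathrm e^4 j}{m}\Big)^j\le3^{-j}.$$

These bounds sum to less than 1, so fix a hypergraph in which this never happens. Any $j\le\alpha m$ edges then cover at least $3j$ vertices, and hence cover at least $2\cdot3j-5j=j$ vertices exactly once.

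Let $B$ be the $m\times8m$ incidence matrix, with columns $B_e$, and let $|\cdot|$ count nonzero entries. A vertex covered exactly once cannot be cancelled. So for every modulus $Q$,

$$|B\lambda|\ge|\lambda|\qquad\text{for all }\lambda\in(\mathbb Z/Q)^{8m}\text{ with }|\lambda|\le\alpha m.\tag{3}$$

Next we find small kernel vectors, as in Siegel's lemma. Any $7m$ edges have $128^m$ subsets. The vertex-degree vector of such a subset has sum at most $35m$, so it takes at most $\binom{36m}{m}\le(36\mathrm e)^m<128^m$ values. Subtracting two subsets with the same degree vector gives a nonzero $a\in\{0,\pm1\}^{8m}$, supported on those $7m$ edges, with $Ba=0$ over $\mathbb Z$.

For $i=1,\dots,m$ in turn, choose such a vector $a_i$ vanishing on the previously chosen edges $e_1,\dots,e_{i-1}$. Choose $e_i$ in its support, and negate $a_i$ if necessary so that $a_{i,e_i}=1$. Give each edge four variables, and set

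$$Y_i(z)=\sum_e a_{i,e}\,(z_{e,1}+z_{e,2}+z_{e,3}+z_{e,4}).$$

Now let $b\in\mathbb Q^m$ be any vector of target values with $\sum_i2^{i-1}|b_i|<1$. By back substitution, there is a rational vector $\beta$ supported on $e_1,\dots,e_m$ with

$$2\,a_i\cdot\beta=b_i\qquad\text{for all }i.$$

The tails $\tau_i=\sum_{j\ge i}|\beta_{e_j}|$ satisfy $\tau_i\le|b_i|/2+2\tau_{i+1}$. Hence $\tau_1\le\sum_i2^{i-2}|b_i|<\frac12$, and so $|\beta_e|<\frac12$ for every $e$.

**The carries.** Choose $Q\ge2$ with $Q\beta$ integral. Let $G=\frac1Q\mathbb Z\cap[-\frac12,\frac12)$, a cyclic group under addition mod 1. For $u\in G^m$, define the real numbers

$$\kappa_e(u)=\beta_e+\sum_{v\in e}u_v\ \in\ (-3,3).$$

Since $Ba_i=0$, we have

$$2\sum_e a_{i,e}\,\kappa_e(u)=b_i\qquad\text{for every }u.\tag{4}$$

If $\kappa_e(u)$ is an integer, then $2\kappa_e(u)\in\{0,\pm2,\pm4\}$ is a sum of four signs. So we can fix functions $Z_{e,1},\dots,Z_{e,4}:G^m\to\{\pm1\}$, depending only on the coordinates in $e$, whose sum is $2\kappa_e(u)$ whenever $\kappa_e(u)\in\mathbb Z$.

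If some $u$ made every $\kappa_e(u)$ an integer, then $Z(u)$ would be a Boolean solution of $Y=b$. In general no such $u$ exists. But these conditions form an expanding system of linear equations over $G$, and SOS cannot refute such systems in low degree. This argument is due to Grigoriev [6] and Schoenebeck [7]; see [8, 9] for groups other than $\mathbb Z/2$. I'll include it, because our $Q$ is doubly exponential and the degree bound must not depend on it.

**The pseudoexpectation.** Put $w=\lfloor\alpha m/2\rfloor$ and $\omega(t)=\exp(2\pi\sqrt{-1}\,t)$. The characters of $G^m$ are $\chi_\gamma(u)=\omega(\gamma\cdot u)$, for $\gamma\in(\mathbb Z/Q)^m$.

Call $\gamma$ *derivable* if $|\gamma|\le w$ and $\gamma=B\lambda$ for some $\lambda$ with $|\lambda|\le2w$. By (3), such a $\lambda$ actually has $|\lambda|\le w$. It is therefore unique, by (3) applied to the difference of two candidates. On the span of the $\chi_\gamma$ with $|\gamma|\le w$, define a linear functional by

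$$\tilde{\mathbf E}[\chi_\gamma]=\begin{cases}\omega(-\lambda\cdot\beta)&\text{if $\gamma$ is derivable, with witness }\lambda,\\0&\text{otherwise.}\end{cases}$$

It is real on real functions, and $\tilde{\mathbf E}[1]=1$. Adding or subtracting witnesses shows the following.

> $(*)$ If $\gamma,\gamma'$ are derivable and $|\gamma\pm\gamma'|\le w$, then $\gamma\pm\gamma'$ is derivable, and $\tilde{\mathbf E}[\chi_{\gamma\pm\gamma'}]=\tilde{\mathbf E}[\chi_\gamma]\,\tilde{\mathbf E}[\chi_{\gamma'}]^{\pm1}$.

By $(*)$, having a derivable difference is an equivalence relation on the vectors of weight at most $w/2$. Pick a representative $\gamma_A$ of each class $A$. For a real function $f=\sum_{|\gamma|\le w/2}\hat f(\gamma)\chi_\gamma$, we get

$$\tilde{\mathbf E}[f^2]=\sum_A\Big|\sum_{\gamma\in A}\hat f(\gamma)\,\tilde{\mathbf E}[\chi_{\gamma-\gamma_A}]\Big|^2\ge0.\tag{5}$$

Next, the indicator of the event $\kappa_e\in\mathbb Z$ is $I_e=\frac1Q\sum_{t=0}^{Q-1}\omega(t\beta_e)\chi_{tB_e}$. Let $V\supseteq e$ be a set of at most $w$ vertices, and let $\gamma$ be supported on $V$. The vector $tB_e$ is derivable. So by $(*)$, $\gamma+tB_e$ is derivable exactly when $\gamma$ is, and in either case $\omega(t\beta_e)\tilde{\mathbf E}[\chi_{\gamma+tB_e}]=\tilde{\mathbf E}[\chi_\gamma]$. Averaging over $t$ gives

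$$\tilde{\mathbf E}[fI_e]=\tilde{\mathbf E}[f]\quad\text{for every $f$ depending only on the coordinates in }V.\tag{6}$$

Finally, let $D$ be the largest even integer at most $w/5$. For $\deg g\le D$, put $L(g)=\tilde{\mathbf E}[g(Z(u))]$. Each $Z_{e,j}$ depends on five coordinates, so $L$ is well defined, and (5) makes it a pseudoexpectation.

Let $g$ be a monomial of degree less than $D$. The functions $g(Z)\sum_jZ_{e,j}$ and $2g(Z)\kappa_e$ depend on a common set of at most $w$ coordinates containing $e$, and they agree where $I_e=1$. By (6) they have the same value under $\tilde{\mathbf E}$. Multiplying by $a_{i,e}$, summing over $e$, and using (4) gives $L(gY_i)=b_iL(g)$. We have proved:

**Lemma 1.** *For all large $m$, there are linear forms $Y_1,\dots,Y_m$ on $\{\pm1\}^{32m}$ with coefficients in $\{0,\pm1\}$, and an even $D=\Omega(m)$, with the following property. For every $b\in\mathbb Q^m$ with $\sum_i2^{i-1}|b_i|<1$, some degree-$D$ pseudoexpectation $L$ satisfies $L(g\cdot(Y_i-b_i))=0$ for all $i$ and all $g$ of degree less than $D$.*

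### 2.2 Even in linear degree

Following Raghavendra and Weitz [2], we now evaluate the proof at a near-solution of the chain. Let $\bar q_j(z)$ be $q_j$ with $x_0$ replaced by 1 and each $y_i$ by $2Y_i(z)$. Suppose that on $\{\pm1\}^{32m}$ we have

$$-.01=\sum_kc_k\,g_k(z)^2+\sum_{j=0}^mh_j(z)\,\bar q_j(z),\qquad\deg g_k,\ \deg h_j\le D/2,\tag{7}$$

with the $h_j$'s written in multilinear monomials.

Apply Lemma 1 with $2b_i=2^{-2^{i-1}}$. This is allowed, since $\sum_i2^{i-1}b_i\le\frac14+\frac14+\frac18+\frac1{64}+\cdots<1$. The values $y_i=2b_i$ make $\bar q_0,\dots,\bar q_{m-1}$ vanish, and they give $\bar q_m$ the value $2^{-2^m}$. So applying $L$ to (7) yields

$$-.01\ge2^{-2^m}L(h_m).$$

Every monomial $\mu$ of degree at most $D/2$ has $|L(\mu)|\le1$, because $2\pm2\mu=(1\pm\mu)^2$. Therefore

$$\|h_m\|\ge2^{2^m}/100.\tag{8}$$

Now take any proof of $-x_0\ge-.99$ from (C) of degree at most $D/2$. Set $x_0=1$ and replace each group by $(z,z,1,-1,1,-1)$, where $z$ is that group's variable. This turns the proof into an identity (7). Neither the substitution nor the expansion of terms into monomials increases $\|h_m\|$. So (8) holds for the original proof.

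### 2.3 Even in every degree

It remains to handle proofs of high degree with few terms. Random restrictions kill wide 0/1 monomials, but they never kill a $\pm1$ monomial. For those we use an idea of Sokolov [10]: average over variables that the constraints do not see. This is the purpose of the groups of six.

Since we will need the argument again, consider any identity on the cube of the form

$$\bar p(\sigma(x))=\sum_kc_k\,g_k(x)^2+\sum_jh_j(x)\,\bar q_j(\sigma(x)),\tag{9}$$

where the variables come in groups of six, and the $g_k,h_j$ together use at most $T$ distinct terms, $T\ge2$. Independently in each group, put the variables in uniformly random order and replace them by

$$(z,\ z,\ s,\ -s,\ 1,\ -1),$$

where $z$ and $s$ are new Boolean variables belonging to that group. Then $\sigma(x)$ becomes $z$, whatever the $s$ variables are.

Put $\ell=\lceil4\log_2(2T)\rceil$. Call a term *wide* if it has factors $\frac{1\pm x_i}2$ in at least $\ell$ groups. Each such group kills the term with probability at least $1/6$. So the probability that some wide term survives is at most $T(5/6)^\ell<\frac12$.

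Before substituting, expand each of the other terms into multilinear monomials. Let $\mathcal M$ consist of all the monomials obtained, together with 1. Then $|\mathcal M|\le T2^{6\ell}$. Put $\Delta=\lceil2\log_2(2|\mathcal M|^2)\rceil$, which is $O(\log T)$.

Say that a multilinear monomial *splits* a group if it contains some but not all of its variables. An unsplit group contributes the factor 1 after the substitution. A group from which the monomial contains $t\in\{1,\dots,5\}$ variables contributes an odd power of $s$ with probability $t(6-t)/15\ge\frac13$.

Consider the multilinearized products of two members of $\mathcal M$. The probability that one of them splits at least $\Delta$ groups, yet contains no $s$ variable after the substitution, is at most $|\mathcal M|^2(2/3)^\Delta<\frac12$. Fix a substitution for which this does not happen and every wide term dies.

Each member of $\mathcal M$ has now become $\pm s^Az^U$ for some sets $A,U$ of groups. If two members have the same $A$, their product splits fewer than $\Delta$ groups, so their sets $U$ differ in fewer than $\Delta$ places. For each $A$ that occurs, let $U_A$ be one of its sets $U$.

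Write $g_k=\sum_As^Ag_{k,A}(z)$ and $h_j=\sum_As^Ah_{j,A}(z)$, and average (9) over $s$. We have

$$\mathbf E_s[g_k^2]=\sum_A\big(z^{U_A}g_{k,A}\big)^2,\qquad\mathbf E_s[h_j]=h_{j,\emptyset}.$$

After multilinearization, each $z^{U_A}g_{k,A}$ has degree less than $\Delta$. So does $h_{j,\emptyset}$, because $1\in\mathcal M$. No step increased $\|h_j\|$ or introduced an irrational number. This proves:

**Lemma 2.** *There is an absolute constant $C$ such that any identity (9) using at most $T$ distinct terms, $T\ge2$, yields an identity $\bar p(z)=\sum_kc'_k\,g'_k(z)^2+\sum_jh'_j(z)\,\bar q_j(z)$ on the cube, in which $c'_k>0$, all $g'_k,h'_j$ have degree at most $C\log_2T$, and $\|h'_j\|\le\|h_j\|$. If the first identity is rational, so is the second.*

Now take a proof of $-x_0\ge-.99$ with at most $2^{D/(2C)}$ distinct terms. Setting $x_0=1$ and applying Lemma 2 gives an identity (7), so (8) holds again. A proof written in $N$ bits has at most $N$ terms and has $\|h_m\|\le2^{O(N)}$. Hence $N\ge\min\{2^{D/(2C)},\Omega(2^m)\}$. Altogether:

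**Theorem 3.** *There is a constant $c>0$ such that the following holds for all large $m$ and $n=192m+1$. The system* (C) *consists of $m+1$ equations of degree at most 2 in $n$ Boolean variables, with integer coefficients of magnitude at most 4. It is satisfiable, and $-x_0\ge0$ has a degree-2 SOS proof from it.*

*If an SOS proof of $-x_0\ge-.99$ from* (C) *has degree at most $cn$, or uses at most $2^{cn}$ distinct terms, then $\|h_m\|\ge2^{2^m}/100$. Consequently every SOS proof of $-x_0\ge-.99$, of any degree, has bit complexity $2^{\Omega(n)}$.*

Nothing changes if each equation is treated as two inequalities, as in [1]. Then $h_j$ is a difference of two sums of squares, and multiplying these out gives at most $N^2$ terms and norm $2^{O(N)}$.

## 3 Discussion

Theorem 3 is optimal up to the constant in the exponent. To see this, suppose $p\ge\theta$ holds at all feasible points of a Boolean system of constant degree given by $\mathrm{poly}(n)$ bits. For each $a\in\{\pm1\}^n$, let $\delta_a=\prod_i\frac{1+a_ix_i}2$. If $p(a)\ge\theta$, take the summand $(p(a)-\theta)\delta_a^2$. Otherwise $a$ violates some constraint $q_j$, and we take $\frac{p(a)-\theta}{q_j(a)}\delta_a^2q_j$. The sum is a proof of degree $O(n)$, found in time $2^{O(n)}$. So the promise that a degree-2 proof exists can save at most a constant factor in the exponent.

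Passing to refutations does not help. If we add the constraint $x_0\ge.99$, or $x_0=1$, then (2) gives a degree-2 proof of $-1\ge0$. The lower bound began by setting $x_0=1$, so it applies to these refutations too.

Also, a single constraint beyond Booleanness is enough, if it may have degree 4. Replace (C) by $-\sum_jq_j^2\ge0$. Let $\lambda_j$ be the constant multipliers implicit in (2), and put $\epsilon=2^{-m}/(m+1)$. For large $\Lambda$, each $\epsilon+\lambda_jq_j+\Lambda q_j^2$ is a sum of squares, so (2) becomes a degree-4 proof from the new constraint. At the near-solution, $\sum_j\bar q_j^2=2^{-2^{m+1}}$. So Sections 2.2 and 2.3 again give a bound of $2^{\Omega(n)}$ bits.

The theorem has three limitations. The forms $Y_i$ come from counting arguments and are not explicit. They are dense, so the bound is exponential in the number of variables and constraints, but not in the input length. And as in [1, 2, 3], the bound concerns numbers written out in full; (2) is short in exponent notation.

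## 4 Exact proofs from Booleanness alone

Now suppose Booleanness is the only constraint. If $p$ has a real SOS representation of constant degree, the algorithm in [1, Section 4] finds a rational one for $p+\epsilon$ in polynomial time, with $\epsilon$ exponentially small. Could we get $\epsilon=0$, perhaps by raising the degree? Brute force shows that an exact rational proof always exists on the cube.

We use a polynomial mentioned in a footnote of [1]. Scheiderer [11] proved that the quartic form

$$F(a,b,c)=a^4+ab^3+b^4-3a^2bc-4ab^2c+2a^2c^2+ac^3+bc^3+c^4$$

is a sum of squares in $\mathbb R[a,b,c]$ but not in $\mathbb Q[a,b,c]$. Positive rational weights make no difference here, since each is a sum of four rational squares. The closest result I know on a finite domain is the matrix of Fawzi, Gouveia and Robinson [12] with real PSD rank 4 and larger rational PSD rank. The argument below is in the spirit of Blekherman's description of symmetric sums of squares on the cube; see [13].

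Let $n=36t$ with $t\ge2$. Divide the variables into three equal blocks, and let $P(x)$ be $F$ evaluated at the three block sums. Then $P$ has bounded integer coefficients and a real SOS representation of degree 4.

Suppose $P$ has a rational SOS representation on the cube with at most $2^{t/C}$ distinct terms. Divide each block into $2t$ groups of six, apply Lemma 2, and change to the 0/1 variables $\zeta=(1+z)/2$. Writing $W_i$ for the sum of the $2t$ variables $\zeta_j$ in block $i$, we get

$$256\,F(W_1-t,\,W_2-t,\,W_3-t)=\sum_kc_k\,g_k(\zeta)^2\quad\text{on }\{0,1\}^{6t}.\tag{10}$$

Here everything is rational, $c_k>0$, and $\deg g_k\le t$.

We apply Grigoriev's knapsack functional [5], with indeterminates $\eta=(\eta_1,\eta_2,\eta_3)$ in the target values. Work modulo $\zeta_j^2=\zeta_j$, over the field $\mathbb Q(\eta)$. For a set $S$ of variables whose part in block $i$ is $S_i$, define

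$$\Phi(\zeta^S)=\prod_{i=1}^3\ \prod_{j=0}^{|S_i|-1}\frac{t+\eta_i-j}{2t-j},$$

and extend linearly. We have

$$\zeta^S(W_i-t-\eta_i)=\sum_{j\in\text{block }i,\ j\notin S}\zeta^{S\cup\{j\}}-(t+\eta_i-|S_i|)\,\zeta^S.\tag{11}$$

From the definition, $\Phi$ sends (11) to zero whenever $|S_i|<2t$. Since $3<2t$, it follows that $\Phi$ sends the left side of (10) to $256F(\eta)$.

When $|S_i|<t$, relation (11) lets us trade $\zeta^S$ for monomials with one more variable from block $i$. This requires dividing by $t+\eta_i-|S_i|$, which is nonzero at $\eta=0$. Repeating the trade turns each $g_k$ into

$$\tilde g_k=\sum_Uv_{k,U}(\eta)\,\zeta^U,$$

where $U$ ranges over the sets with exactly $t$ variables in each block. Each $v_{k,U}$ has a power series expansion at 0 with rational coefficients.

The difference $g_k-\tilde g_k$ is a combination of expressions (11) with $|S_i|<t$. The sum $g_k+\tilde g_k$ has degree at most $t$ in each block. So $\Phi$ vanishes on their product, and (10) gives

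$$256\,F(\eta)=\sum_kc_k\sum_{U,U'}v_{k,U}(\eta)\,v_{k,U'}(\eta)\,\Phi(\zeta^{U\cup U'}).$$

At $\eta=0$, the polynomial $\Phi(\zeta^{U\cup U'})$ equals $\binom{2t}t^{-3}$ if $U=U'$, and 0 otherwise. Let $\nu$ be the least degree occurring in any of the series $v_{k,U}$, and let $v^{(\nu)}_{k,U}$ be their homogeneous parts of that degree. The lowest homogeneous part of the right side is then

$$\binom{2t}{t}^{-3}\sum_{k,U}c_k\,\big(v_{k,U}^{(\nu)}\big)^2\ne0.$$

Since $F$ is homogeneous, this must equal $256F$. That makes $F$ a sum of squares over $\mathbb Q$, contradicting Scheiderer's theorem. Thus:

**Theorem 4.** *The quartic $P$ in $n=36t$ variables has integer coefficients of magnitude $O(1)$ and is a sum of squares of real quadratics. Every exact SOS representation of $P$ modulo $\{x_i^2=1\ \forall i\}$ with rational coefficients uses $2^{\Omega(n)}$ distinct terms. In particular, it has degree $\Omega(n)$ and bit complexity $2^{\Omega(n)}$.*

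The degree bound follows by counting monomials. The restriction to rational coefficients is needed, since $P$ has a short proof with real algebraic coefficients.

## 5 Conclusion

On the Boolean cube, the existence of a constant-degree SOS proof leads to a polynomial-time algorithm when there are no other constraints and a little error is allowed. If either condition is dropped, the shortest written-out rational proof can have length $2^{\Omega(n)}$, whatever its degree.

Two questions remain. Can the bound in Theorem 3 be reached by $O(n)$ constraints that each involve only a constant number of variables? And can the degree threshold $cn$ be raised to $(1-\epsilon)n$, keeping $2^{\Omega(n)}$ bits?
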